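\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\eps}{\varepsilon}

\title{How Many Node Types Can Community Detection Afford?\\ A Computational Threshold for Heterogeneous Networks with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous blockmodel gives every pair of node types its own connection probabilities. We ask what this flexibility costs when the number of types grows, and how much of the cost covariates can remove. Our model has $T$ types with $n\ge T$ nodes each and two communities. Each pair of types is assortative or disassortative, and it is not known which. The network has signal to noise ratio $\lambda$, and each node has a binary covariate with correlation $\mu$ to its label.

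Consistent clustering is possible as soon as $\lambda\to\infty$. Efficient clustering is governed instead by
\[
\Lambda=\frac{\lambda^2}{T}\,\min_{y>1}\frac{y^2+n\mu^4y^3}{y-1}.
\]
For $\Lambda>1$, with $\lambda$ and $T$ at least polylogarithmic, we give a consistent polynomial time algorithm. For $\Lambda<1$, when the relative contrast between edge probabilities tends to zero, we prove that polynomials of degree up to a constant times $T^2/\lambda^2$ have vanishing correlation with the communities. The threshold is $\lambda=\sqrt T/2$ without covariates. Covariates far too weak to classify any node lower it by a polynomial factor. The lower bound rests on a percolation inequality for low degree polynomials.
\end{abstract}

\section{Introduction}

Many networks contain several known types of nodes, and the way in which communities shape the links can change from one pair of types to another. Two types may connect mostly within communities, while two others connect mostly across them. With $T$ types there are about $T^2/2$ such patterns, and they must be learned together with the communities. This paper studies the effect of that second task on the first.

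\subsection{Background and Related Work}

\citet{SC} introduced spectral clustering under the heterogeneous stochastic blockmodel. \citet{KRS} combined it with the covariate assisted method of \citet{BVR}. For $K$ communities they cluster the leading $TK$ eigenvectors of $L_\tau^2+\alpha XX^\top$, where $L_\tau$ is a regularized Laplacian, $X$ holds the covariates, and the square allows for disassortative links. Their error bound depends on $T$ both explicitly and through an eigenvalue. This suggests asking how the required signal must grow with $T$. We know of no earlier answer.

The closest work is that of \citet{LZZ}. They showed that unknown assortativity creates a gap between statistical and computational thresholds in multilayer networks, and located the computational threshold up to logarithmic factors. There each unknown sign governs a whole layer, and there are no covariates. Here a sign governs one block of a single network, and the way the blocks meet determines the threshold.

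Sharp thresholds with covariates are known for homogeneous networks \citep{DSMM,LS} and for multilayer networks \citep{GHL}; those models have no computational gap. Gaps caused by a growing number of communities are studied by \citet{CMSW} and \citet{CGV}. Weak side information is known to help efficient algorithms in tensor PCA \citep{MR} and local algorithms in blockmodels \citep{KMS}. Results on unbalanced bipartite graphs \citep{FP,NST} can be applied to one type at a time, and we compare with them in Section~\ref{sec:impl}.

Our algorithm follows \citet{HS} in summing over self avoiding paths and evaluating the sum by colour coding \citep{AYZ}. Paths decorated with covariates also appear in \citet{LS} and \citet{GHL}. The term meta-path comes from \citet{Sun}, and our final step adapts \citet{GV}. The lower bound is in the low degree framework of \citet{SW}, where sharp thresholds have been obtained from orthogonal expansions \citep{SoW,FS}. We instead prove a degree limited version of the information percolation bounds of \citet{PW} and \citet{AB}.

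\subsection{Our Contributions}

Let $\lambda$ be the usual signal to noise ratio of a two block model, normalized so that the Kesten--Stigum threshold is $\lambda=1$. Our results for $T\le n$ are as follows.
\begin{enumerate}
\item Weak consistency is attainable whenever $\lambda\to\infty$, as in a homogeneous network. Any fixed accuracy costs time $\exp(O(T^2/\lambda^2))$, up to a polynomial factor (Theorem~\ref{thm:stat}).
\item Weak consistency is attainable in polynomial time when $\Lambda$ stays above one and $\lambda,T$ are at least polylogarithmic (Theorem~\ref{thm:alg}).
\item Polynomials of degree $cT^2/\lambda^2$ fail when $(1+\theta^2)^2\Lambda$ stays below one, where $\theta\in(0,1)$ is the relative contrast between edge probabilities (Theorem~\ref{thm:low}). This degree has the same order as the exponent in the first result.
\end{enumerate}
The last two results meet exactly when $\theta\to0$, which means that the average degree is of larger order than $\lambda$. For fixed $\theta$ they locate the critical $\lambda$ within a factor $1+\theta^2<2$.

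\subsection{Implications for Covariate Assisted Clustering}\label{sec:impl}

The equation $\Lambda=1$ gives the critical signal
\[
\lambda_c\sim\frac{\sqrt T}{2}\quad\text{if } n\mu^4\to0,
\qquad
\lambda_c\sim\frac{2}{3\sqrt3\,\mu^2}\sqrt{\frac Tn}\quad\text{if } n\mu^4\to\infty .
\]
Covariates therefore start to matter at $\mu\asymp n^{-1/4}$, where a covariate predicts its own label with accuracy $1/2+o(1)$. For example, take $N$ nodes and $n=T=\sqrt N$. The threshold is $N^{1/4}/2$ without covariates, and it is polylogarithmic when $\mu=(\log N)^{-17}$. Such covariates help because, in aggregate, they reveal which pairs of types are assortative.

Two comparisons show what the algorithm gains. With random signs, the community part of the standardized adjacency matrix has norm $O(\sqrt{\lambda n})$, while the noise has norm at least of order $\sqrt{nT}$. A Davis--Kahan argument for this matrix thus needs $\lambda\gtrsim T$. Next, the edges between one type and all the others form the bipartite model of \citet{FP}, whose sharp threshold for fixed $\theta$ reads $\lambda=\sqrt T$. For $\sqrt T/2<\lambda<\sqrt T$, those edges alone do not allow the type to be clustered better than by chance. From the whole network we recover almost all labels in this range.

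Section 2 fixes notation, Section 3 gives the model and the algorithm, and Section 4 states the results. Section 5 concludes, and Section 6 contains the proofs.

\section{Preliminaries on Types, Labels and Polynomials}

There are $N=nT$ nodes, divided into known types $V_1,\dots,V_T$ of size $n\ge2$. We write $t(u)$ for the type of $u$, and we fix a node $o_s$ in each $V_s$. Node $u$ has a label $\sigma_u\in\{\pm1\}$. Each type is clustered separately, so the misclustering rate is
\[
\Err(\hat\sigma)=\frac1N\sum_{s=1}^T\ \min_{g=\pm1}\#\{u\in V_s:\hat\sigma_u\ne g\sigma_u\}.
\]
For a random sign $x$, define
\[
\Corr_{\le D}(x)=\sup_f\frac{\E[fx]}{\sqrt{\E f^2}},
\]
where $f$ ranges over nonzero real polynomials of degree at most $D$ in the data. The least mean squared error of such a polynomial is $1-\Corr_{\le D}(x)^2$. Running times count arithmetic operations, and $0^0=1$.

\section{Methodology}

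\subsection{The Heterogeneous Blockmodel with Unknown Signs}

Let $0<p\le1/2$, $0<\theta<1$ and $0\le\mu<1$ be known; they may depend on $N$. Let $\eps\in\{\pm1\}^{T\times T}$ be symmetric and unknown. The labels are independent and uniform. Given the labels, all edges $A_{uv}$ and covariates $X_u\in\{\pm1\}$ are independent, with
\[
A_{uv}\sim\mathrm{Bernoulli}\big(p(1+\theta x_{uv})\big),\qquad
x_{uv}=\eps_{t(u)t(v)}\sigma_u\sigma_v,\qquad
\E[X_u\mid\sigma]=\mu\sigma_u .
\]
This is a heterogeneous blockmodel with $K=2$ and one Bernoulli covariate. An unknown direction of the covariate effect in each type would add nothing, since it can be absorbed into $\sigma$ and $\eps$.

Put $Y_{uv}=(A_{uv}-p)/\sqrt{p(1-p)}$ and $\delta=\theta\sqrt{p/(1-p)}$. Then
\begin{equation}\label{eq:mom}
\E[Y_e\mid\sigma]=\delta x_e,\qquad \E[Y_e^2\mid\sigma]=1+\theta\,\frac{1-2p}{1-p}\,x_e .
\end{equation}
Define
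\[
\lambda=N\delta^2,\qquad a=\frac{\lambda^2}{T},\qquad b=an\mu^4,\qquad
\Lambda=\Lambda(a,b)=\min_{y>1}\frac{ay^2+by^3}{y-1}.
\]
The minimizer solves $a(y-2)+by(2y-3)=0$, so it lies in $[3/2,2]$. We have $\Lambda(a,0)=4a$, $\Lambda(0,b)=27b/4$ and
\begin{equation}\label{eq:Lam}
4a+27b/4\le\Lambda\le4a+8b .
\end{equation}

\subsection{Covariate-Assisted Meta-Path Clustering}

The idea is to estimate $\eps_{st}$ from paths that cross the pair $\{s,t\}$ once and every other pair of types twice or not at all. All other unknown signs then cancel.

\subsubsection{Excursions and Meta-Paths}

\emph{Excursion words} are defined recursively as words of the form
\[
\mathsf U\,w\,\mathsf R\qquad\text{or}\qquad \mathsf V\,w\,\mathsf J\,w'\,\mathsf R,
\]
where $w,w'$ are possibly empty concatenations of excursion words. Each letter describes a step between two nodes. The letters $\mathsf U$ and $\mathsf V$ move to a new type. The letter $\mathsf J$ is a \emph{jump} within the current type. The letter $\mathsf R$ returns to the type from which the current type was first entered.

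Let $\mathcal W$ be the set of excursion words with $k_1$ letters $\mathsf U$ and $k_2$ letters $\mathsf V$. They have length $\ell=2k_1+3k_2$ and visit $k=k_1+k_2$ new types.

For $s\ne t$, a \emph{meta-path} is a sequence $\gamma=(u_0,\dots,u_{2\ell+1})$ of distinct nodes made of two \emph{arms}. The arm $(u_0,\dots,u_\ell)$ starts in $V_s$ and follows a word of $\mathcal W$. The arm $(u_{\ell+1},\dots,u_{2\ell+1})$ starts in $V_t$ and also follows a word of $\mathcal W$. The $2k$ new types are distinct and differ from $s$ and $t$. The step $u_\ell u_{\ell+1}$ is the \emph{bridge}.

Let $E(\gamma)$ be the set of steps other than jumps. The set $M(\gamma)$ of \emph{marks} contains both endpoints of every jump. The two ends of $\gamma$ are treated in one of two ways.
\begin{itemize}
\item In the \emph{marked case} $k_2>0$, we add $u_0$ and $u_{2\ell+1}$ to $M(\gamma)$, and put $\eps^*_{st}=\eps_{st}$.
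\item In the \emph{anchored case} $k_2=0$, we require $u_0=o_s$ and $u_{2\ell+1}=o_t$, call these two nodes anchors, and put $\eps^*_{st}=\eps_{st}\sigma_{o_s}\sigma_{o_t}$.
\end{itemize}
With $\Gamma$ the set of meta-paths, our statistic is
\[
F_{st}=\sum_{\gamma\in\Gamma}\chi_\gamma,\qquad
\chi_\gamma=\prod_{e\in E(\gamma)}Y_e\prod_{u\in M(\gamma)}X_u .
\]
The word $\mathsf{UR}$ produces terms of $Y^2$, and the letter $\mathsf J$ produces entries of $XX^\top$. So $F_{st}$ nests the two ingredients that covariate assisted spectral clustering adds.

\subsubsection{The Algorithm}

Let $\mathcal Z$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. For a symmetric sign matrix $\eps'$ and $Z\in\mathcal Z$, put
\[
\Phi(\eps',Z)=\frac1{\delta N^2}\sum_{u\ne v}\eps'_{t(u)t(v)}Y_{uv}Z_{uv}.
\]

\noindent\textbf{Algorithm 1.}

\noindent\textbf{Input:} $A$, $X$, the types, and $\zeta\in(0,1]$ with $\Lambda\ge1+\zeta$.
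\begin{enumerate}
\item Add noise until $\Lambda=1+\zeta$. First lower $\mu$, by replacing each covariate with a fair sign with a suitable probability. If $\mu=0$ is not enough, lower $\theta$ by resampling edges from $\mathrm{Bernoulli}(p)$ in the same way. Choose $k_1,k_2$ as in Section~\ref{sec:tune}.
\item Colour the nodes with $2\ell+2$ colours and the types with $2k$ colours, independently and uniformly. Call $\gamma$ colourful if its nodes have distinct colours and so do its new types. This has the same probability $\varphi$ for all $\gamma$. For $s<t$, let $\hat F_{st}$ be the average of $\varphi^{-1}\sum_{\gamma\text{ colourful}}\chi_\gamma$ over $\lceil N\varphi^{-2}\rceil$ independent colourings.
\item Set $\hat\eps_{st}=\hat\eps_{ts}=\mathrm{sign}\,\hat F_{st}$ and $\hat\eps_{ss}=1$. Maximize $\Phi(\hat\eps,Z)$ over $Z\in\mathcal Z$ to additive accuracy $\lambda^{-1/2}$.
\item (Rounding) In each type choose a uniformly random node $v$, and set $\hat\sigma_u=\mathrm{sign}\,Z_{uv}$ for all $u$ of that type.
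\end{enumerate}
\textbf{Output:} the labels $\hat\sigma$.

\subsubsection{Selection of the Tuning Parameters}\label{sec:tune}

Suppose that $\Lambda=1+\zeta$, and put $\Lambda_0=1+\zeta/2$. By \eqref{eq:Lam}, $a,b\le1$ and at most one of them is below $\zeta/16$. If one is, replace it by zero. This lowers $\Lambda$ by at most $\zeta/2$, because $y^3/(y-1)\le8$ on $[3/2,2]$. Rescale the resulting pair to obtain $(a_*,b_*)$ with
\begin{equation}\label{eq:star}
\Lambda(a_*,b_*)=1,\qquad a_*\le a/\Lambda_0,\qquad b_*\le b/\Lambda_0,\qquad a_*,b_*\in\{0\}\cup[\zeta/32,1].
\end{equation}
Let $y$ be the minimizer for $(a_*,b_*)$, and set $\pi_0=1/y$, $\pi_1=a_*y$, $\pi_2=b_*y^2$. The polynomial $1-x+a_*x^2+b_*x^3$ has a double root at $y$, so
\begin{equation}\label{eq:pi}
\pi_0+\pi_1+\pi_2=1,\qquad 2\pi_1+3\pi_2=1 .
\end{equation}
We take $k_j=\lfloor\pi_jL\rfloor$ for $j=1,2$, where $L=\lceil9\log N/\log\Lambda_0\rceil$. Then $L-5\le\ell\le L$.

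\section{Theoretical Results}

\subsection{Consistency Without a Time Constraint}

We first show that nearly correct signs suffice, even when they are computed from the same data. Let $\mathrm{dist}(\eps',\eps)$ be the minimum over $g\in\{\pm1\}^T$ of the fraction of entries with $\eps'_{st}\ne g_sg_t\eps_{st}$.

\begin{lemma}\label{lem:sdp}
Let $T\le n$ and $\lambda\ge36$. With probability at least $1-e^{-N}$, the following hold for all symmetric sign matrices $\eps'$.
\begin{enumerate}
\item[(i)] $\max_{Z\in\mathcal Z}\Phi(\eps',Z)\ge1-2\,\mathrm{dist}(\eps',\eps)-13\lambda^{-1/2}$.
\item[(ii)] Rounding any $Z\in\mathcal Z$ gives a misclustering rate whose mean over the rounding is at most $1-\Phi(\eps',Z)+13\lambda^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:stat}
Let $T\le n$ and $36\le\kappa\le\lambda$. There is an algorithm with running time $N^{O(1)}\exp(O(\kappa^2T^2/\lambda^2))$ such that $\E\,\Err\le28\kappa^{-1/2}$ for every $\eps$.
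\end{theorem}

Thus unknown signs are no statistical obstacle to weak consistency, and covariates are not needed for it.

\subsection{Consistency in Polynomial Time}

The main step is that $F_{st}$, which has degree $O(\log N)$, concentrates immediately above the threshold. Put $\mathfrak m=|\Gamma|\,\delta^{|E(\gamma)|}\mu^{|M(\gamma)|}$; the exponents do not depend on $\gamma$.

\begin{lemma}\label{lem:var}
Fix $\zeta\in(0,1]$. Suppose that $T\le n$, $\Lambda=1+\zeta$ and $\lambda/(\log N)^{32}\to\infty$. Then $\E(F_{st}/\mathfrak m-\eps^*_{st})^2\to0$, uniformly in $\eps$ and $s\ne t$.
\end{lemma}

\begin{theorem}\label{thm:alg}
Fix $\zeta\in(0,1]$. Suppose that $T\le n$, $\min(\lambda,\sqrt T)\ge(\log N)^{33}$ and $\Lambda\ge1+\zeta$. Then Algorithm 1 runs in time $N^{C(\zeta)}$, and $\max_\eps\E\,\Err\to0$ as $N\to\infty$.
\end{theorem}

The theorem holds for every pattern of signs and for every contrast $\theta$.

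\subsection{A Lower Bound for Low Degree Polynomials}

We use a general inequality. Let $\psi$ be a finite vector of independent uniform signs, and let each of $x_0,x_1,\dots,x_m$ be a product of coordinates of $\psi$. Given $\psi$, we observe independent Bernoulli variables $B_1,\dots,B_m$, where $B_i$ has mean $p_i^\pm\in(0,1)$ when $x_i=\pm1$. Put
\[
q_i=\Big(\sqrt{p_i^+(1-p_i^-)}-\sqrt{p_i^-(1-p_i^+)}\Big)^2 .
\]
Call $I\subseteq\{1,\dots,m\}$ a \emph{certificate} if $\prod_{i\in I}x_i=x_0$ identically.

\begin{lemma}\label{lem:perc}
Let $S$ contain each $i$ independently with probability $q_i$. Then
\[
\Corr_{\le D}(x_0)^2\le\mathbb P(S\text{ contains a certificate of size at most }D).
\]
\end{lemma}

The numbers $q_i$ are the contraction coefficients used by \citet{PW}. The new feature is the restriction on the size of the certificate, which allows the bound to be small even when recovery is statistically easy.

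\begin{theorem}\label{thm:low}
Let the signs $\eps_{st}$, $s\le t$, be independent and uniform. Suppose that, for some $\zeta\in(0,1)$,
\[
(1+\theta^2)^2\Lambda\le1-\zeta\qquad\text{and}\qquad D\le\Big(\frac{\zeta T}{6\lambda}\Big)^2 .
\]
Then any two distinct nodes $i,j$ of the same type satisfy
\[
\Corr_{\le D}(\sigma_i\sigma_j)^2\le\frac1n+4\mu^4 .
\]
If also $T\le n$, this is at most $n^{-1}+\lambda^{-2}$, and for $s\ne t$ both $\eps_{st}$ and $\eps_{st}\sigma_{o_s}\sigma_{o_t}$ have $\Corr_{\le D}^2\le72/\lambda$.
\end{theorem}

A term of order $\mu^4$ is unavoidable, since $X_iX_j$ attains it. The last assertion concerns the same targets as Lemma~\ref{lem:var}, so for $\theta\to0$ the transition is sharp within the class of polynomials. It is also abrupt. Degree $O(\log N)$ succeeds just above the threshold. Below it we have $\lambda^2\le T/4$, and degree $\zeta^2T/9$ fails.

\section{Conclusion}

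In this model, many node types leave the condition for consistency unchanged but raise the low degree threshold to $\sqrt T/2$. Weak covariates lower it along the explicit curve $\Lambda=1$.

The results have limits. Theorem~\ref{thm:low} is unconditional for polynomials, but it is only evidence about other algorithms, and general forms of the low degree conjecture have counterexamples \citep{BHJK,Mao}. We have not removed the factor $(1+\theta^2)^2$ for fixed $\theta$. The running time in Theorem~\ref{thm:alg} has a large exponent. A practical method that reaches the threshold, and an extension to more than two communities, remain open.

\section{Supplementary}

\subsection*{Proof of Lemma~\ref{lem:sdp}}

Condition on $\sigma$ and put $\xi_e=Y_e-\delta x_e$. These variables are independent and centred, with variance at most $2$ and $|\xi_e|\le2/\delta$. Fix $\eps'$ and $f,f'\in\{\pm1\}^N$. The sum $\sum_{u\ne v}\eps'_{t(u)t(v)}\xi_{uv}f_uf'_v$, grouped by unordered pairs, has variance at most $4N^2$ and terms bounded by $4/\delta$. By Bernstein's inequality it exceeds $6N^{3/2}=6\delta N^2\lambda^{-1/2}$ with probability at most
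\[
\exp\Big(-\frac{36N^3}{8N^2+16N^2\lambda^{-1/2}}\Big)\le e^{-3.3N}.
\]
Since $T^2\le N$, there are at most $2^{3N}$ triples $(\eps',f,f')$. So with probability at least $1-e^{-N}$ no such sum exceeds $6N^{3/2}$.

Grothendieck's inequality implies that $|\langle G,Z\rangle|\le2\max_{f,f'}f^\top Gf'$ for every real matrix $G$ and every $Z\in\mathcal Z$. Write $Z_{uv}=\langle w_u,w_v\rangle$ with unit vectors $w_u$, and put $\bar w_s=n^{-1}\sum_{u\in V_s}\sigma_uw_u$. The omitted diagonal contributes at most $1/N\le\lambda^{-1/2}$, so
\[
\Big|\Phi(\eps',Z)-\frac1{T^2}\sum_{s,t}\eps'_{st}\eps_{st}\langle\bar w_s,\bar w_t\rangle\Big|\le13\lambda^{-1/2}.
\]
Taking $w_u=g_{t(u)}\sigma_u$ proves (i). For (ii), the normalized double sum is at most $T^{-1}\sum_s\|\bar w_s\|^2$. The mean fraction of misclustered nodes in $V_s$ is at most $n^{-2}\sum_{u,v\in V_s}(1-\sigma_u\sigma_vZ_{uv})=1-\|\bar w_s\|^2$. \hfill$\square$

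\subsection*{Proof of Theorem~\ref{thm:stat}}

Put $j=\lceil\kappa T/\lambda\rceil\le T$, and divide the types into groups with sizes in $[j,2j)$. Each group induces a network from the same model, with signal to noise ratio at least $\kappa$ and hence at least $\kappa$ nodes. In each group, maximize $\Phi$ over both arguments to accuracy $\kappa^{-1/2}$, by enumerating the $2^{O(j^2)}$ sign matrices, and then round. Lemma~\ref{lem:sdp} bounds the expected error by $27\kappa^{-1/2}+e^{-\kappa}$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:var}}

Constants depend only on $\zeta$. Put $\eta=\mu^2$. Since $a,b\le1$ and $T\le n$,
\begin{equation}\label{eq:small}
n\ge T\ge\lambda^2,\qquad \eta\le1/\lambda .
\end{equation}

\paragraph{Step 1: Reduction to overlaps.}
Call the edges and marks of $\gamma$ its \emph{items}. An anchor is incident with one item, and every other node with exactly two. Apart from the bridge, the edges come in \emph{twins}, the two edges that join the same two types. These pairs of types form two trees, rooted at $s$ and $t$. It follows that
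\[
\prod_{e\in E(\gamma)}x_e\prod_{u\in M(\gamma)}\sigma_u=\eps^*_{st},
\]
and so $\E[\eps^*_{st}F_{st}]=\mathfrak m$.

The common edges of two meta-paths form a forest, on which the $x_e$ are independent uniform signs. Hence \eqref{eq:mom} and the last display give
\begin{equation}\label{eq:cov}
\E[\chi_\gamma\chi_{\gamma'}]=\delta^{|E(\gamma)\triangle E(\gamma')|}\,\mu^{|M(\gamma)\triangle M(\gamma')|}.
\end{equation}
Fix $\gamma$ and let $\gamma'$ be uniform on $\Gamma$. For a set $H$ of items of $\gamma$, with $m$ edges and $h$ marks, let $P(H)$ be the probability that $H$ is exactly the set of common items. By \eqref{eq:cov} it suffices to show, uniformly in $\gamma$, that
\begin{equation}\label{eq:goal}
\sum_{H\ne\emptyset}P(H)\,\delta^{-2m}\eta^{-h}\to0 .
\end{equation}

\paragraph{Step 2: Random words.}
Replace $\mathsf U$ by $+1$, $\mathsf V$ by $+2$, and both $\mathsf J$ and $\mathsf R$ by $-1$. This maps excursion words bijectively to the nonempty sequences with sum zero and positive proper partial sums. Removing the first step and applying the cycle lemma gives
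\[
|\mathcal W|=\frac{k_1+2k_2}{\ell(\ell-1)}\binom{\ell}{k_1,\;k_2,\;k_1+2k_2}.
\]
Draw $\ell$ independent steps $-1,+1,+2$ with probabilities $\pi_0,\pi_1,\pi_2$. By \eqref{eq:pi}, the three counts in the multinomial coefficient are within $O(1)$ of their means. Stirling's formula shows that the sequence lies in $\mathcal W$ with probability at least $c\ell^{-2}$, and on this event it is uniform on $\mathcal W$.

Now prescribe, at given distinct positions in a pair of words, $r_1$ steps $+1$, $r_2$ steps $+2$ and $r_1+2r_2$ steps $-1$. The fraction of $\mathcal W^2$ that complies is at most
\begin{equation}\label{eq:word}
C\ell^4(\pi_1\pi_0)^{r_1}(\pi_2\pi_0^2)^{r_2}=C\ell^4a_*^{r_1}b_*^{r_2}.
\end{equation}

\paragraph{Step 3: The structure of an overlap.}
The nodes of $H$ are those incident with its items, and a type is \emph{touched} if it contains one. A \emph{free end} is a node, other than an anchor, incident with exactly one item of $H$. A pair of types joined by twins is \emph{single} or \emph{double} if $H$ contains one or both of them. We use the following counts.
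\begin{center}
\begin{tabular}{ll}
$e_1,\ e_2$ & numbers of single and double pairs\\
$m_0$ & $1$ if $H$ contains the bridge, and $0$ otherwise\\
$z,\ \nu$ & numbers of free ends and of anchors among the nodes of $H$\\
$\rho$ & number of components of the graph of nodes and edges of $H$
\end{tabular}
\end{center}
Then $m=m_0+e_1+2e_2$, and $H$ has $m+\rho$ nodes. Counting incidences gives $2\rho=h+z+\nu$. Define the \emph{defect} $\Delta=e_1+(z-\nu)_+$.

Call a touched type \emph{regular} if it contains no free end and belongs to no single pair. At most $z+2e_1\le2\Delta+2$ touched types are irregular.

\emph{In a regular type, $H$ contains all nodes of $\gamma$ and of $\gamma'$, with all their items.} To see this, arrange the nodes of $\gamma$ in a non-root type cyclically, in order of visit. Consecutive nodes are endpoints of twin edges, except for at most one pair joined by a jump. So twins link all these nodes together. The same holds for the two nodes of a root type. If one node belongs to $H$, then so do its items, because it is not a free end. So do the twins of its edges, because no pair is single. This propagates through the type. The argument applies equally to $\gamma'$, since free ends and single pairs are determined by $H$ alone.

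Let $r_1$ and $r_2$ count the regular non-root types without and with a jump. Assigning each double pair to its child type in the trees of $\gamma$, we obtain
\begin{equation}\label{eq:reg}
e_2=r_1+r_2+O(\Delta+1),\qquad h=2r_2+O(\Delta+1).
\end{equation}

List the items of $\gamma$ in path order, and split $H$ into maximal intervals of this list. Each boundary of an interval is a free end, an end of the list, or the middle of the jump of an irregular type. So there are at most $z+e_1+1\le\Delta+3$ intervals. Consequently at most $(C\ell)^{2\Delta+6}$ sets $H$ have defect $\Delta$.

\paragraph{Step 4: The probability of an overlap.}
The nodes of each interval are also consecutive in $\gamma'$, because two marks in one non-root type must be joined by a jump. So the positions in $\gamma'$ of all nodes of $H$ can be chosen in at most $(C\ell)^{\Delta+3}$ ways.

Fix these positions. For each regular non-root type they determine the position and letter of the step that first enters it, of the step that last leaves it, and of its jump if it has one. Thus \eqref{eq:word} applies. Given the words, at least $e_1+e_2$ of the $2k$ new types are determined, as are $m+\rho-\nu$ of the non-anchor nodes. Since $\ell^2=o(T)$, the requirement of distinct types and nodes changes $|\Gamma|$ only by a factor $1-o(1)$. Therefore
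\[
P(H)\le(C\ell)^{\Delta+7}a_*^{r_1}b_*^{r_2}\,T^{-e_1-e_2}\,n^{\nu-m-\rho}.
\]
Substituting $\delta^{-2}=nT/\lambda$ and $T=\lambda^2/a$ gives
\begin{equation}\label{eq:Q}
P(H)\delta^{-2m}\eta^{-h}\le(C\ell)^{\Delta+7}Q,\qquad
Q=a_*^{r_1}b_*^{r_2}\,a^{-e_2-m_0}\,\lambda^{m_0-e_1}\,n^{\nu-\rho}\,\eta^{-h}.
\end{equation}

\paragraph{Step 5: Bounding $Q$.}
Write $H=\gamma$ if $H$ contains every item of $\gamma$. We claim that
\begin{equation}\label{eq:Qb}
Q\le C^{\Delta+1}\,\Lambda_0^{-r_1-r_2}\,\lambda^{m_0-\Delta}\,n^{\mathbf 1\{H=\gamma\}}.
\end{equation}

In the anchored case $h=r_2=0$, and $a$ is bounded below. If $H\ne\gamma$, then $\rho-\nu=(z-\nu)/2$ is the number of components without an anchor, and $n^{\nu-\rho}\le\lambda^{-(z-\nu)}$ by \eqref{eq:small}. If $H=\gamma$, then $n^{\nu-\rho}=n$. Now \eqref{eq:star} and \eqref{eq:reg} give \eqref{eq:Qb}.

In the marked case $\nu=0$, and $b$ is bounded below. Since $n\eta^2=b/a$, we have $n^{-\rho}\eta^{-h}=(a/b)^\rho\eta^z$. By \eqref{eq:small},
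\[
Q\le a_*^{r_1}b_*^{r_2}\,a^{\rho-e_2-m_0}\,b^{-\rho}\,\lambda^{m_0-\Delta}.
\]
By \eqref{eq:reg}, $\rho=r_2+O(\Delta+1)$ and $\rho-e_2-m_0=-r_1+O(\Delta+1)$. If $a_*>0$, then $a$ is bounded below and \eqref{eq:Qb} follows.

If $a_*=0$, then $r_1=0$, and it suffices to prove $\rho\ge e_2+1$. Here every new type has a jump, so the edges of $\gamma$ form $2k+1$ paths. For each of the $2k$ pairs of twins, join the paths that contain them. The resulting multigraph is connected, because twins link the two endpoints of every jump (Step 3). It is therefore a tree. Form the analogous multigraph on the $\rho$ components of $H$, using the double pairs. A cycle in it would give a closed trail in that tree. So it is a forest, and $e_2\le\rho-1$.

\paragraph{Step 6: Summation.}
If $\Delta>m_0$, then $m_0-\Delta\le-\Delta/2$ and $H\ne\gamma$. By Step 3, \eqref{eq:Q} and \eqref{eq:Qb}, these overlaps contribute to \eqref{eq:goal} at most
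\[
\sum_{\Delta\ge1}(C\ell)^{3\Delta+13}\lambda^{-\Delta/2}\le\sum_{\Delta\ge1}\big(C'\ell^{16}\lambda^{-1/2}\big)^\Delta\to0 .
\]

If $\Delta\le m_0$, we show that $r_1+r_2\ge k$. Consider first the marked case. Some tree of types is touched and has no free end or single pair: when $m_0=0$ there are none at all, and when $m_0=1$ both trees are touched and there is at most one. In that tree every touched type is regular, and the neighbours of a regular type are touched. So all its $k$ non-root types are regular.

In the anchored case $z-\nu$ is even, so every component of $H$ contains an anchor. If $m_0=1$, the component of the bridge contains a whole arm. If $m_0=0$, then $e_1=0$. The edge of $H$ at an anchor then has its twin in $H$, and this twin is at the other end of the same arm. It cannot be connected to the opposite anchor, as the bridge is absent. So again $H$ contains a whole arm, whose $k$ new types are regular.

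Since $k\ge\ell/3$, we have $\Lambda_0^{-k}\le CN^{-3}$. The overlaps with $\Delta\le m_0$ thus contribute at most $(C\ell)^{16}\lambda nN^{-3}\to0$. This proves \eqref{eq:goal}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:alg}}

After the first step of the algorithm, the signal to noise ratio is at least $\min(\lambda,\sqrt T/2)$, so Lemma~\ref{lem:var} applies. Each colouring gives a conditionally unbiased estimate of $F_{st}$. Its second moment is at most $\varphi^{-2}\E F_{st}^2$, since \eqref{eq:cov} is nonnegative. Hence $\E(\hat F_{st}-F_{st})^2\le\E F_{st}^2/N$, and $\mathbb P(\hat\eps_{st}\ne\eps^*_{st})\to0$ uniformly in $s\ne t$. The diagonal is a fraction $1/T$ of the entries, so $\E\,\mathrm{dist}(\hat\eps,\eps)\to0$. Lemma~\ref{lem:sdp} gives $\E\,\Err\to0$.

For the running time, note that $\varphi\ge e^{-2\ell-2-2k}$ and $|\mathcal W|\le3^\ell$. Fix a colouring and a pair of words. For each subword that is a concatenation of excursion words, tabulate the sum of the monomials of its colourful realizations. Index the table by the first node, the last node, and the sets of colours used on nodes and on new types. Distinct colours ensure distinct nodes and types. Each table, and finally the sum over meta-paths, is therefore obtained from shorter ones by summing over boundedly many nodes and over the splittings of the colour sets. The total cost is $N^{O(1)}e^{O(\ell)}=N^{C(\zeta)}$. The semidefinite program also takes polynomial time. \hfill$\square$

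\subsection*{Proof of Lemma~\ref{lem:perc}}

By continuity we may assume that $p_i^+\ne p_i^-$. Dropping the index $i$, put
\[
s_\pm=\sqrt{p^\pm(1-p^\pm)},\qquad r=\frac{p^+-p^-}{s_++s_-},\qquad c=p^+-rs_+=p^-+rs_- .
\]
Writing $p^\pm=\sin^2\phi_\pm$ with $\phi_\pm\in(0,\pi/2)$ gives $r=\tan(\phi_+-\phi_-)$ and $q=\sin^2(\phi_+-\phi_-)=r^2/(1+r^2)$. Given $x=\pm1$, the variable $B-c$ has mean $\pm rs_\pm$ and second moment $(1+r^2)s_\pm^2$.

Take $S$ independent of $\psi$, and for $x=\pm1$ define
\[
W=c\pm\frac{rs_\pm}{q}\,\mathbf 1\{i\in S\}.
\]
Given $\psi$, the $W_i$ are independent and have the same first two moments as the $B_i$.

A polynomial in binary variables can be made multilinear without raising its degree. For multilinear $f$, the polynomial $f^2$ has degree at most two in each variable. Hence
\[
\E[f(B)x_0]=\E[f(W)x_0],\qquad \E f(B)^2=\E f(W)^2 .
\]
Given $S$, the variable $W_i$ is affine in $x_i$ for $i\in S$ and constant otherwise. So $f(W)$ is a linear combination of products $\prod_{i\in I}x_i$ with $I\subseteq S$ and $|I|\le D$. Each product is orthogonal to $x_0$ unless $I$ is a certificate. With $\mathcal C$ the event in the lemma, it follows that $\E[f(W)x_0]=\E[f(W)x_0\mathbf 1_{\mathcal C}]$. The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

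\subsection*{Proof of Theorem~\ref{thm:low}}

\paragraph{Step 1: Reduction to counting.}
Apply Lemma~\ref{lem:perc} with $\psi=(\sigma,\eps)$. A covariate is retained with probability $\eta=\mu^2$. With $\theta'=\theta p/(1-p)\le\theta$, an edge is retained with probability
\[
q=\frac{2\delta^2}{1+\theta\theta'+\sqrt{(1-\theta^2)(1-\theta'^2)}}\le\frac{2\delta^2}{2-\theta^2}\le(1+\theta^2)\frac{\lambda}{nT}.
\]
A certificate for $\sigma_i\sigma_j$ consists of a set $E$ of edges and a set $M$ of nodes with two properties. Every pair of types, including a type paired with itself, carries an even number of edges. The nodes of odd degree are exactly $M\triangle\{i,j\}$. By a union bound, it suffices to bound the total weight $q^{|E|}\eta^{|M|}$ of the inclusion-minimal certificates with $|E|\le D$.

\paragraph{Step 2: Decomposing a minimal certificate.}
Place a \emph{mark token} at each node of $M$, and a \emph{root token} at each of $i$ and $j$. At each node the number of half-edges and tokens is even. Pair them arbitrarily, and call each pair a \emph{joint}. Next, pair the edges on each pair of types into twins. Match the two ends of an edge with the two ends of its twin, so that matched ends have the same type. Call each matched pair of half-edges a \emph{port}.

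Every half-edge lies in one joint and one port, and every token lies in one joint. So joints and ports form alternating cycles and paths, which we call \emph{blocks}. Each block lies in one type, and each path ends in two tokens. A \emph{root block} is one that contains a root token.

Form a multigraph on the blocks, in which each pair of twins joins the blocks containing its two ports. Every component contains a root block. Otherwise the product of the $x_e$ and $\sigma_u$ over the edges and marks of the component would be identically one, and deleting them would leave a smaller certificate.

Choose a spanning forest with exactly one root block in each tree. Let $g$ be the number of pairs of twins outside the forest, and call their $2g$ ports \emph{loose}. Since $2g\le D$, the loose ports can be reconnected in at most
\[
(2g-1)!!\,2^g\le(2g)^g\le D^g
\]
ways. We may therefore forget these connections and give each loose port the weight $q\sqrt D$.

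\paragraph{Step 3: Summing over forests.}
A \emph{run} is an alternating sequence of joints and ports that begins and ends with a joint. It records the node at each joint. For each port it records either that the port is loose, or the description of the child block.

Remove from a child block the port that leads to its parent. A cycle becomes one run, and a path becomes two runs, each ending in a mark token. The order of the two half-edges in the parent's port fixes the direction of the single run, or the order of the two runs. Thus the runs of the root blocks, together with the connections of the loose ports, determine $(E,M)$.

We sum over all such descriptions, allowing repeated nodes and types. Let $y_h$ be the total weight of runs with a given first node and nesting depth less than $h$, so that $y_0=0$. A child block has $T$ possible types, and its twins have weight $q^2$. It contributes $ny_h$ if it is a cycle and $(n\eta y_h)^2$ if it is a path. Each port is followed by a joint, whose node has $n$ choices. Hence
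\[
y_{h+1}=\sum_{d\ge0}\big(\omega+\bar ay_h+\bar by_h^2\big)^d,\qquad
\omega=nq\sqrt D,\quad \bar a=Tn^2q^2,\quad \bar b=\bar an\eta^2 .
\]
Step 1 and the hypotheses give $\Lambda(\bar a,\bar b)\le1-\zeta$ and $\omega\le\zeta/3$. Let $y\in[3/2,2]$ be the minimizer for $(\bar a,\bar b)$. Then
\[
\omega+\bar ay+\bar by^2\le\zeta/3+(1-\zeta)(1-1/y)\le1-1/y .
\]
By induction, $y_h\le y\le2$ for all $h$.

\paragraph{Step 4: The root blocks.}
The two root tokens may lie in one block. This block is a run with at least one port and a prescribed last node, so the total weight is at most $(y-1)/n$. Otherwise each root token starts a run that ends in a mark token, and the total weight is at most $(\eta y)^2$. The sum is at most $1/n+4\mu^4$.

Now let $T\le n$. By \eqref{eq:Lam}, $\lambda^2\le T$ and $n\eta^2=bT/\lambda^2\le T/(4\lambda^2)$. In particular $4\mu^4\le\lambda^{-2}$.

A certificate for $\eps_{st}$ has an odd number of edges on $\{s,t\}$. Set one of them aside, with weight $q$, and place root tokens at its two endpoints. Steps 2 and 3 apply unchanged. In each of the types $s$ and $t$, the root token has $n$ possible locations and starts a run ending in a mark token. The total weight is at most $q(n\eta y)^2\le8/\lambda$.

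For $\eps_{st}\sigma_{o_s}\sigma_{o_t}$, place further root tokens at $o_s$ and $o_t$. In type $s$, either one run goes from $o_s$ to the other root token, or two runs end in mark tokens. The same holds in type $t$. The total weight is at most
\[
q\,(y+n\eta^2y^2)^2\le\frac{2\lambda}{nT}\Big(\frac{6T}{\lambda^2}\Big)^2\le\frac{72}{\lambda^3}.
\]
This proves the last assertion for $\lambda\ge1$, and for $\lambda<1$ it is trivial. \hfill$\square$

\end{document}
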